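# A Short Proof of the Safe Dissociation Theorem for Self-Join-Free Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatterbauer and Suciu showed that the plans of a self-join-free conjunctive query correspond one-to-one to its safe dissociations. Over a tuple-independent database, each plan computes the probability of its dissociation, and hence an upper bound on the probability of the query. We give a short proof from the definitions. It needs no lineage formulas, no bounds for Boolean functions, and no prior theory of safe plans. We also give a short proof that their algorithm returns exactly the minimal plans. Their two extensions, to deterministic relations and to functional dependencies, need corrections as printed. We prove corrected versions by the same method.

## 1 Introduction

Computing the probability of a conjunctive query over a probabilistic database is #P-hard in general [5]. A database engine can nevertheless run any plan for the query and treat all events that it combines as independent. The main theorem of Gatterbauer and Suciu [1, Theorem 18] explains the resulting score for queries without self-joins over tuple-independent databases. It is the exact probability of a *safe dissociation*, a hierarchical query obtained by adding variables to atoms. Every safe dissociation arises from exactly one plan, up to join order and projections that remove nothing. Consequently, every plan gives an upper bound, and the minimal dissociations give the best one.

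The argument in [1] builds on two earlier results, as does the journal version [3]. One is the existence, uniqueness and correctness of safe plans [5]. The other is a bound for dissociated DNF formulas, subject to a condition on prime implicants [2]. The correspondence itself is described by two different procedures. One adds variables join by join, and the other recursively builds a safe plan and erases variables from it.

In this paper, we replace these ingredients with two observations. First, *a plan is determined by recording, for each variable, the atoms below the projection that removes it*. These sets are nested or disjoint, which is the definition of a safe dissociation. Second, *once all relations but one are fixed, the query is a disjunction of independent tuples*. Dissociating that relation only repeats factors in a product.

**Contributions.** All results concern self-join-free conjunctive queries over tuple-independent databases.

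1. We prove the main theorem and the upper bound [1, Theorem 18 and Corollary 19] with one product formula and one induction, using no outside result (Sections 3.1 and 3.2).
2. We prove with one more induction that the algorithm of [1] enumerates the minimal plans [1, Theorem 20] (Section 3.2).
3. We give counterexamples to the printed schema extensions [1, Theorems 24 and 27] and correct the algorithm. We prove that it returns the fewest possible plans, and that it returns one exact plan unless the query is #P-hard (Section 3.3). The first two items do not depend on this section.

## 2 Background

**Probabilistic databases.** Fix a Boolean query $q \text{ :- } R_1(\mathbf x_1),\dots,R_m(\mathbf x_m)$ with distinct relation symbols and variable set $V$. As in [1], head variables are handled by treating them as constants, one answer at a time. We identify atoms with their indices in $[m]$ and write $\mathrm{at}(x)=\{i : x\in\mathbf x_i\}$.

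Each tuple $t$ of the database is present independently with probability $p(t)$. We put $p(t)=0$ for tuples outside the database. The probability that $q$ is true is $\mathbb P(q)$.

A *valuation* of a set of variables gives each of them a value from its active domain, and $\theta[\mathbf v]$ is the restriction of $\theta$ to $\mathbf v$. A *witness* is a valuation $\theta$ of $V$ with $\theta[\mathbf x_i]\in R_i$ for all $i$.

**Plans.** A plan uses each atom once and combines the atoms by alternating joins and projections. A join has two or more unordered arguments and may be a Cartesian product. A projection $\pi_{-\mathbf y}$ removes a nonempty set $\mathbf y$ of variables, and every variable is removed exactly once.

Draw each projection together with the join or atom directly below it. A plan is then a rooted tree with leaves $1,\dots,m$ whose inner nodes have at least two children. We identify a node $N$ with its set of leaves and say that it *carries* the set $\mathbf y_N$ of variables removed there. The plans are exactly the labeled trees such that:

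- each variable $x$ is carried by exactly one node $N(x)$, and $N(x)\supseteq \mathrm{at}(x)$;
- each inner node other than the root carries a variable (this is alternation).

**Scores.** A join multiplies scores, and a projection merges scores $s_1,\dots,s_n$ into $1-\prod_j(1-s_j)$. Let $\mathbf u_N$ be the set of variables carried by proper ancestors of $N$. The head of the subplan at $N$ consists of those variables of $\mathbf u_N$ that occur in its atoms. For a valuation $a$ of $\mathbf u_N$, let $s_N(a)$ be the score of the output tuple that agrees with $a$, or $0$ if there is none. Then

$$s_N(a)=1-\prod_b\Big(1-\prod_C s_C(ab)\Big), \tag{1}$$

where $b$ ranges over the valuations of $\mathbf y_N$ and $C$ over the children of $N$. At a leaf $i$, the inner product is replaced by $p((ab)[\mathbf x_i])$. The value at the root is $\mathit{score}(P)$.

**Cut-sets.** The query $q-\mathbf y$ results from deleting the variables $\mathbf y$ from all atoms. Its *components* are the classes of atoms connected through shared variables. We say that $\mathbf y$ *separates* two atoms if they lie in different components. Every superset of $\mathbf y$ then separates them too. A *cut-set* is a set that separates some two atoms, and a *min-cut-set* is an inclusion-minimal one.

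## 3 Dissociation of Queries

We first show that dissociation can only increase the probability (Section 3.1). We then prove the main theorem and find the minimal plans (Section 3.2). Schema knowledge comes last (Section 3.3).

### 3.1 Query dissociation

**Definition 1 (Dissociation [1]).** A *dissociation* is a list $\Delta=(\mathbf v_1,\dots,\mathbf v_m)$ with $\mathbf x_i\subseteq\mathbf v_i\subseteq V$. It defines the query $q^\Delta \text{ :- } R_1^\Delta(\mathbf v_1),\dots,R_m^\Delta(\mathbf v_m)$. The relation $R_i^\Delta$ contains every valuation $t$ of $\mathbf v_i$ with $t[\mathbf x_i]\in R_i$, as an independent tuple of probability $p(t[\mathbf x_i])$.

We call the sets $\mathbf v_i$ the *rows* of $\Delta$, and the sets $\{i: x\in\mathbf v_i\}$ its *columns*. The dissociation is *safe* if $q^\Delta$ is hierarchical, that is, if any two columns are nested or disjoint. We write $\Delta\preceq\Delta'$ if $\mathbf v_i\subseteq\mathbf v_i'$ for all $i$. The least dissociation $\Delta_\bot=(\mathbf x_1,\dots,\mathbf x_m)$ gives $q$ itself.

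**Lemma 2 (Monotonicity).** *If $\Delta\preceq\Delta'$, then $\mathbb P(q^\Delta)\le\mathbb P(q^{\Delta'})$.*

*Proof.* We change one row at a time, so assume that only row $i$ differs. Condition on the contents of the other $m-1$ dissociated relations. Let $U$ be the set of witnesses $\theta$ such that $\theta[\mathbf v_l]$ is present for all $l\ne i$. Then $q^\Delta$ is false iff no tuple $\theta[\mathbf v_i]$ with $\theta\in U$ is present. This has probability

$$\prod_{t\in R_i}(1-p(t))^{n(t)},\qquad n(t)=\big|\{\theta[\mathbf v_i] : \theta\in U,\ \theta[\mathbf x_i]=t\}\big|. \tag{2}$$

Enlarging $\mathbf v_i$ leaves $U$ unchanged and cannot decrease any $n(t)$. ∎

### 3.2 Dissociations and plans

For a plan $P$, let $\Delta^P$ be the dissociation in which the column of $x$ is $N(x)$. Its row $i$ consists of the variables carried on the path from leaf $i$ to the root.

For a safe dissociation $\Delta$, let $P^\Delta$ have as nodes the columns of $\Delta$, the singletons, and $[m]$, ordered by inclusion. Each variable is carried by its own column.

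**Example 3 (Columns as nodes).** For $q \text{ :- } R(x),S(x,y),T(y)$, the plan $\pi_{-x}\bowtie[R,\ \pi_{-y}\bowtie[S,T]]$ has $N(x)=\{R,S,T\}$ and $N(y)=\{S,T\}$. These are the columns of the dissociation $R(x),S(x,y),T(x,y)$.

**Theorem 4 (Safe dissociation).** *Let $q$ be a self-join-free conjunctive query.*

1. *The maps $P\mapsto\Delta^P$ and $\Delta\mapsto P^\Delta$ are mutually inverse bijections between the plans and the safe dissociations of $q$.*
2. *For every safe $\Delta$ and every tuple-independent database, $\mathbb P(q^\Delta)=\mathit{score}(P^\Delta)$.*

*Proof.* (1) The nodes of a tree are nested or disjoint, so $\Delta^P$ is safe. Conversely, the nodes of $P^\Delta$ are nonempty and nested or disjoint, so they form a tree with root $[m]$. Each inner node is partitioned by its children, so it has at least two. Unless it is the root, it is a column and carries a variable. Thus $P^\Delta$ is a plan, and its dissociation is $\Delta$ by construction. Finally, $P^{\Delta^P}=P$ because every node of $P$ is the root, a leaf, or some $N(x)$.

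(2) For a node $N$ and a valuation $a$ of $\mathbf u_N$, let $E_N(a)$ be the event that some extension of $a$ satisfies all atoms $i\in N$ of $q^\Delta$. All these atoms contain $\mathbf u_N\cup\mathbf y_N$, and atoms below different children share no other variable. Hence

$$E_N(a)=\bigvee_b\bigwedge_C E_C(ab),$$

with $b$ and $C$ as in Equation (1). At a leaf $i$, the conjunction is replaced by the event that the tuple $ab$ is present in $R_i^\Delta$.

The event $E_C(ab)$ depends only on tuples that extend $ab$ and belong to a relation in $C$. These sets of tuples are disjoint for different pairs $(b,C)$. So the events on the right are mutually independent, as they also are at a leaf. Therefore $\mathbb P(E_N(a))$ obeys Equation (1), and it equals $s_N(a)$ by induction. At the root, this is the claim. ∎

Lemma 2, applied to $\Delta_\bot\preceq\Delta^P$, now gives the bound.

**Corollary 5 (Upper bounds).** *Every plan $P$ for $q$ satisfies $\mathbb P(q)\le \mathit{score}(P)$.*

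**Agreement with the original maps.** In [1], a join $M$ adds to the atoms below its child $C$ every variable that is in the head of another child but not in the head of $C$. It therefore adds $x$ iff $M\subseteq N(x)$, $M$ meets $\mathrm{at}(x)$, and $C$ does not. An atom $i$ lies below such a pair $M,C$ iff $i\in N(x)\setminus\mathrm{at}(x)$: take for $M$ the lowest ancestor of $i$ that meets $\mathrm{at}(x)$. The result is our $\Delta^P$.

In particular, a plan is safe in the sense of [1], meaning that no join adds anything, iff $N(x)=\mathrm{at}(x)$ for all $x$. So the unique safe plan of $q^\Delta$ is the labeled tree $P^\Delta$. Erasing the added variables from its atoms, as [1] does, leaves this tree unchanged.

**Enumerating the minimal plans.** The *propagation score* $\rho(q)$ is the least score of any plan. By Lemma 2 and Theorem 4, it is attained by a *minimal* plan, one whose dissociation is $\preceq$-minimal among the safe ones. To find these plans we need one fact about trees.

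**Lemma 6 (Common variables separate).** *If $\Delta$ is safe and $J$ is a set of at least two atoms, then $\bigcap_{i\in J}\mathbf v_i$ separates two atoms of $J$ in $q$.*

*Proof.* Let $N$ be the lowest common ancestor of $J$ in $P^\Delta$. Some child $C$ of $N$ contains part, but not all, of $J$. A variable that occurs both inside and outside $C$ is carried by $N$ or above. It therefore lies in $\mathbf v_i$ for all $i\in J$. ∎

Let $q_1,\dots,q_k$ be the components of $q-\mathbf y$. We use two operations.

- The *restriction* $\Delta|q_j$ has the rows $\mathbf v_i\cap\mathrm{Var}(q_j)$, for the atoms $i$ of $q_j$.
- The *gluing* $\mathbf y\oplus(\Delta_1,\dots,\Delta_k)$ takes a dissociation $\Delta_j$ of each $q_j$ and adds $\mathbf y$ to all rows.

Both preserve safety. Restriction intersects columns with a fixed set of atoms. Gluing collects columns over disjoint sets of atoms and adds columns equal to $[m]$.

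> **Algorithm $\mathrm{MP}(q)$.** If $m=1$, return $\Delta_\bot$. Otherwise return all $\mathbf y\oplus(\Delta_1,\dots,\Delta_k)$, where $\mathbf y$ is a min-cut-set and $\Delta_j\in\mathrm{MP}(q_j)$.

The plan of such a gluing is $\pi_{-\mathbf y}\bowtie[P^{\Delta_1},\dots,P^{\Delta_k}]$. If $q$ is disconnected, then $\mathbf y=\emptyset$ and the projection is omitted. So this is Algorithm 1 of [1], with each projection step merged with the join step that follows it.

**Theorem 7 (Minimal plans).** *$\mathrm{MP}(q)$ is the set of minimal safe dissociations of $q$.*

*Proof.* All outputs are safe. We prove two claims by induction on $m$. Both are trivial for $m=1$.

*(a) Every safe $\Delta$ lies above an output.* By Lemma 6, $\bigcap_i\mathbf v_i$ contains a min-cut-set $\mathbf y$. Choose outputs $\Delta_j\preceq\Delta|q_j$. Then $\mathbf y\oplus(\Delta_1,\dots,\Delta_k)\preceq\Delta$.

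*(b) Outputs $\Delta\preceq\Delta'$ are equal.* The cut-set of an output is the intersection of its rows, since different components share no variable. So $\mathbf y\subseteq\mathbf y'$, and minimality gives $\mathbf y=\mathbf y'$. Then $\Delta_j\preceq\Delta_j'$, and hence $\Delta_j=\Delta'_j$, for all $j$.

By (a), every minimal safe dissociation is an output. By (a) and (b), no safe dissociation lies strictly below an output. ∎

### 3.3 Minimal plans with schema knowledge

The schema may now declare some relations *deterministic*. The others are *probabilistic*. It may also attach to each atom functional dependencies (FDs) among the variables of that atom. A database is *legal* if all tuples of deterministic relations have probability $1$ and each relation, with all its tuples present, satisfies its FDs.

We write $\mathbf v^+$ for the closure of $\mathbf v$ under all FDs, and call $\mathbf v$ *closed* if $\mathbf v^+=\mathbf v$. In a legal database, witnesses that agree on $\mathbf v$ agree on $\mathbf v^+$. A *p-cut* is a set that separates two probabilistic atoms.

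Theorems 24 and 27 of [1] modify the algorithm in three ways. It uses minimal p-cuts. When at most one atom is probabilistic, it joins all atoms and then projects. With FDs, it first replaces each $\mathbf x_i$ by $\mathbf x_i^+$. The theorems assert that this computes $\rho(q)$ with the fewest plans. Both need a correction.

**Example 8 (Stopping rule).** Take $q \text{ :- } R(x),S(x,y)$. Let $S=\{(1,1),(1,2)\}$ be deterministic, and let $R$ have the single tuple $1$, with probability $1/2$. Joining and then projecting gives $3/4$. But $q$ is hierarchical, so $\rho(q)=\mathbb P(q)=1/2$.

**Example 9 (Closing only once).** Take $q \text{ :- } R(x),S(y),T(z),U(x,y,z)$, with all relations probabilistic and the FD $xy\to z$. Every $\mathbf x_i$ is already closed, so the printed algorithm returns all six minimal plans. The algorithm below needs only four: one each for the top cuts $\{x\}$ and $\{y\}$, and two for $\{z\}$.

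#### 3.3.1 The corrected algorithm

Write $\Delta\sqsubseteq\Delta'$ if $\mathbf v_i\subseteq(\mathbf v_i')^+$ for every probabilistic atom $i$. Without FDs, this is the preorder $\preceq^p$ of [1].

**Lemma 10 (Monotonicity with a schema).** *If $\Delta\sqsubseteq\Delta'$, then $\mathbb P(q^\Delta)\le\mathbb P(q^{\Delta'})$ on every legal database.*

*Proof.* Change one row at a time and use Equation (2). If $i$ is probabilistic, then $\theta[\mathbf v_i']$ determines $\theta[\mathbf v_i]$, so no $n(t)$ decreases. If $i$ is deterministic, the product is $1$ for $U=\emptyset$ and $0$ otherwise, whatever the row. ∎

In $q-\mathbf y$ we delete $\mathbf y$ from the FDs as well. If $\mathbf y$ is closed and $\mathbf z\subseteq\mathrm{Var}(q_j)$, then

$$(\mathbf y\cup\mathbf z)^+=\mathbf y\cup(\text{closure of }\mathbf z\text{ in }q_j). \tag{3}$$

Indeed, an FD of an atom outside $q_j$ can apply only if its left side lies in $\mathbf y$, and then it adds nothing.

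> **Algorithm $\mathrm{MS}(q)$.** Use the first case that applies.
>
> 1. If at most one atom is probabilistic, return the dissociation with row $\mathbf x_i^+$ for that atom, if any, and row $V$ for all others.
> 2. If $q$ is disconnected or $\emptyset^+\neq\emptyset$, let $\mathbf y=\emptyset^+$.
> 3. Otherwise, let $\mathbf y$ range over the inclusion-minimal sets among the closed p-cuts.
>
> In cases 2 and 3, return all $\mathbf y\oplus(\Delta_1,\dots,\Delta_k)$ with $\Delta_j\in\mathrm{MS}(q_j)$.

Each recursive call has fewer atoms or fewer variables. By induction and Equation (3), all outputs are safe and have closed rows. Without FDs, only the stopping rule differs from [1].

**Theorem 11 (Minimal plans with a schema).**

1. *Every safe dissociation is $\sqsubseteq$-above an output of $\mathrm{MS}(q)$, and distinct outputs are $\sqsubseteq$-incomparable. Hence the least score of the output plans is $\rho(q)$ on every legal database.*
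2. *No smaller set of plans has least score $\rho(q)$ on every legal database.*

*Proof.* (1) We repeat the induction of Theorem 7. Case 1 is immediate.

In the other cases, let $\Delta$ be safe. The intersection of the sets $\mathbf v_i^+$ over the probabilistic atoms is closed, and it is a p-cut by Lemma 6. So it contains a set $\mathbf y$ used by the algorithm. Choose outputs $\Delta_j\sqsubseteq\Delta|q_j$. By Equation (3), $\mathbf y\oplus(\Delta_1,\dots,\Delta_k)\sqsubseteq\Delta$.

For outputs, $\Delta\sqsubseteq\Delta'$ means inclusion of the probabilistic rows, since these are closed. In case 3 the intersection of these rows is the chosen cut, so $\mathbf y\subseteq\mathbf y'$ and thus $\mathbf y=\mathbf y'$. In case 2 there is only one $\mathbf y$. Induction now gives $\Delta_j=\Delta_j'$ for all $j$.

The statement about $\rho(q)$ follows from Lemma 10 and Theorem 4.

(2) Given a set of plans that computes $\rho(q)$, replace each plan by an output below it. The new set still computes $\rho(q)$. It therefore suffices to find, for each output $\Delta$, a legal database on which $\mathbb P(q^\Delta)$ is positive and strictly smaller than $\mathbb P(q^{\Delta'})$ for every other output $\Delta'$.

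In case 1, take one witness with all probabilities $1$. In case 2, take by induction the databases for the $\Delta_j$, and give all variables in $\mathbf y$ one constant value. The probability of each output is then the product of the probabilities of its parts, which gives the claim.

In case 3, choose for each probabilistic atom $i$ two assignments of $V$ that agree exactly on $\mathbf v_i$. Use disjoint constants for different $i$. Let $D_i$ consist of the restrictions of these two assignments to the atoms. Give its single $R_i$-tuple probability $1/2$ and all its other tuples probability $1$.

The union of the $D_i$ is legal, because each $\mathbf v_i$ is closed and no FD has an empty left side. Since $q$ is connected, every witness lies within one $D_i$. Hence

$$1-\mathbb P(q^{\Delta'})=\prod_i 2^{-n_i},$$

where $n_i$ counts the distinct tuples $\theta[\mathbf v_i']$ over the witnesses $\theta$ of $D_i$. We have $n_i=1$ if $\mathbf v_i'\subseteq\mathbf v_i$, and $n_i\ge2$ otherwise. By part (1), the only output with all $n_i=1$ is $\Delta$. ∎

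#### 3.3.2 When one plan suffices

We finally recover the claim of [1] that a single plan is returned exactly for the tractable queries. Here we use one outside result: counting the independent sets of a bipartite graph is #P-hard [12].

**Theorem 12 (Dichotomy).** *If $\mathrm{MS}(q)$ has one output, then its plan computes $\mathbb P(q)$ on every legal database. Otherwise, computing $\mathbb P(q)$ on legal databases is #P-hard.*

*Proof.* Let $\Delta$ be the only output, and let $i$ be probabilistic. The dissociation with row $\mathbf x_i$ at $i$ and row $V$ elsewhere is safe, so Theorem 11 gives $\mathbf v_i\subseteq\mathbf x_i^+$. Thus $\Delta\sqsubseteq\Delta_\bot\sqsubseteq\Delta$, and Lemma 10 gives $\mathbb P(q^\Delta)=\mathbb P(q)$.

For hardness we use induction. If the top call uses only one $\mathbf y$, then some $q_j$ has several outputs and is hard. It reduces to $q$ by making $\mathbf y$ constant and giving each other component one certain witness. So assume that there are two minimal closed p-cuts.

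*Finding a path.* Put $\mathbf c_l=\mathbf x_l^+$. By Equation (3), a closed set that separates atoms $l$ and $l'$ contains $\mathbf c_l\cap\mathbf c_{l'}$. Choose probabilistic atoms $i\ne j$ such that the closed set $\mathbf z=\mathbf c_i\cap\mathbf c_j$ is inclusion-minimal.

Suppose that $\mathbf z$ separates $i$ and $j$. It then separates any probabilistic $l$ from one of them, say from $i$. So $\mathbf c_l\cap\mathbf c_i\subseteq\mathbf z$, and minimality gives $\mathbf z\subseteq\mathbf c_l$. Consequently every closed p-cut contains the closed p-cut $\mathbf z$, contrary to our assumption.

So $i$ and $j$ are connected in $q-\mathbf z$. In particular, $\mathbf x_i,\mathbf x_j\not\subseteq\mathbf z$. Take a shortest sequence $w_0,\dots,w_r$ of variables outside $\mathbf z$ such that $w_0\in\mathbf c_i$, $w_r\in\mathbf c_j$, and consecutive variables share an atom. Then $r\ge1$, and the inner variables lie outside $\mathbf c_i\cup\mathbf c_j$.

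*The reduction.* Take a bipartite graph with $n$ vertices, none of them isolated. For each edge $e=(a,b)$, let $\theta_e$ have value $0$ on $\mathbf z$, value $a$ on $\mathbf c_i\setminus\mathbf z$, value $b$ on $\mathbf c_j\setminus\mathbf z$, and value $e$ elsewhere. The database consists of the restrictions of all $\theta_e$ to the atoms. Any two $\theta_e$ agree on one of the closed sets $\mathbf z,\mathbf c_i,\mathbf c_j,V$ and nowhere else, so the FDs hold.

The tuples of $R_i$ and $R_j$ correspond to the left and right vertices. Give them probability $1/2$, and give all other tuples probability $1$.

Each $\theta_{(a,b)}$ is a witness that uses the tuples for $a$ and $b$. Conversely, let a witness $\theta$ use the tuples for vertices $a$ and $b$. The FDs force $\theta(w_0)=a$ and $\theta(w_r)=b$. On each consecutive pair of the sequence, $\theta$ agrees with some $\theta_e$. Inner variables record the whole edge, so $e$ is the same for all pairs. Hence $(a,b)=e$ is an edge.

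Thus $q$ is false iff the present vertices form an independent set, and $2^n(1-\mathbb P(q))$ counts the independent sets. ∎

## 4 Related Work

**Dissociation.** The statements in Sections 3.1 and 3.2 are essentially those of Gatterbauer and Suciu [1, 3], building on their work with Jha [4]. The link between top projections and cut-sets, which Lemma 6 and Theorem 7 use, is also theirs. Conditioning underlies their Boolean bounds [2, Proposition 4.4 and Theorem 4.8], where one Boolean variable is dissociated at a time. Lemma 2 applies this idea to a whole relation. That removes the condition on prime implicants, and the same formula covers both kinds of schema knowledge.

Our comparison is with the arguments in [1] and the framework of [3]. We have not compared against the online appendix of [3]. Examples 8 and 9 concern only the December 2014 text of [1]. The journal version revises the formalism, and we claim no priority for the corrections, in particular for the stopping rule.

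**Plans as trees.** The independence argument in Theorem 4(2) is the one behind safe plans [5] and read-once lineage [6]. Trees of variables appear as factorization trees [8] and as the variable elimination orders of Makhija and Gatterbauer [9], whose table prefixes are close to our rows. It is folklore that nested or disjoint sets form a tree. Recursion over minimal separators is familiar from vertex ranking [10].

**Schema knowledge.** Tractability with deterministic relations and FDs was studied in [5, 7]. The two-assignment databases in Theorem 11 are the standard construction from the theory of FDs [13]. The reduction in Theorem 12 follows the usual one for $R(x),S(x,y),T(y)$ [5]. Its path adapts the non-hierarchical paths of Reshef, Kimelfeld and Livshits [11] to closed sets.

## 5 Conclusions and Outlook

For a self-join-free query, a plan and a safe dissociation are the same family of sets of atoms. With this view, the main theorem and the upper bound of [1] need one induction on a tree and one product formula. The same tools yield the minimal plans, with or without schema knowledge. Both probabilistic steps use that distinct atoms refer to independent relations, so queries with self-joins would need a different argument.

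## References

[1] W. Gatterbauer and D. Suciu. Approximate lifted inference with probabilistic databases. *PVLDB* 8(5), 2015. arXiv:1412.1069.

[2] W. Gatterbauer and D. Suciu. Oblivious bounds on the probability of Boolean functions. *ACM TODS* 39(1), 2014. arXiv:1409.6052.

[3] W. Gatterbauer and D. Suciu. Dissociation and propagation for approximate lifted inference with standard relational database management systems. *VLDB Journal* 26(1), 2017. arXiv:1310.6257.

[4] W. Gatterbauer, A. K. Jha, and D. Suciu. Dissociation and propagation for efficient query evaluation over probabilistic databases. *MUD*, 2010.

[5] N. Dalvi and D. Suciu. Efficient query evaluation on probabilistic databases. *VLDB Journal* 16(4), 2007.

[6] D. Olteanu and J. Huang. Using OBDDs for efficient query evaluation on probabilistic databases. *SUM*, 2008.

[7] D. Olteanu, J. Huang, and C. Koch. SPROUT: Lazy vs. eager query plans for tuple-independent probabilistic databases. *ICDE*, 2009.

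[8] D. Olteanu and J. Závodný. Factorised representations of query results: Size bounds and readability. *ICDT*, 2012.

[9] N. Makhija and W. Gatterbauer. Minimally factorizing the provenance of self-join free conjunctive queries. arXiv:2105.14307.

[10] J. S. Deogun, T. Kloks, D. Kratsch, and H. Müller. On vertex ranking for permutation and other graphs. *STACS*, 1994.

[11] A. Reshef, B. Kimelfeld, and E. Livshits. The impact of negation on the complexity of the Shapley value in conjunctive queries. *PODS*, 2020. arXiv:1912.12610.

[12] J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM Journal on Computing* 12(4), 1983.

[13] W. W. Armstrong. Dependency structures of data base relationships. *IFIP Congress*, 1974.
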